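\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Os}{O^{\ast}}
\newcommand{\Qs}{Q^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathcal{N}}

\let\geq\geqslant
\let\leq\leqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Fitting a Graph to Two-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Daitch, Kelner and Spielman (ICML~2009) fit an edge-weighted graph
  to $n$ data points by solving a quadratic program with one variable
  for each pair of points.  Cheng, Cheong, Lee and Ren gave a faster
  algorithm for points on a line.  They left open the case of higher
  dimensions, and asked whether the Delaunay triangulation provides a
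  good approximation in the plane.  We show that for $n$ points of
  spread~$\Delta$ in the plane, a planar graph whose quality is within
  a factor $1+\varepsilon$ of the optimum can be computed with high
  probability in
  $n^{3/4+\omega/2+o(1)}\log^{O(1)}(n\Delta/\varepsilon)$ time on a
  Real-RAM, where $\omega$ is the exponent of matrix multiplication.
  For polynomially bounded $\Delta/\varepsilon$ this is $O(n^{1.94})$,
  which is less than the number of variables.  We also show that using
  only Delaunay edges loses a factor of $\Theta(n^2)$ in the worst
  case.
\end{abstract}

\section{Introduction}

Graph-based methods for clustering, classification and regression
begin by turning a set of feature vectors into a weighted graph.  The
familiar choices, such as the $k$-nearest-neighbor graph with Gaussian
weights, depend on parameters that have to be tuned.  Daitch, Kelner
and Spielman~\cite{dks} proposed a graph that has no parameters.  Let
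$P$ be a set of $n$ points in~$\Reals^d$.  Symmetric weights $w_{pq}
\geq 0$ on the pairs of distinct points are \emph{feasible} if the
weighted degree $\sum_q w_{pq}$ of every point~$p$ is at least one.
Their quality is
\[
Q(w) = \sum_{p\in P} \|v_p\|^2, \qquad\text{where}\quad
v_p = \sum_{q \neq p} w_{pq}(q-p).
\]
The task is to find feasible weights that attain the minimum~$\Qs$
of~$Q$.  The pairs of positive weight are the edges of the graph.

Some optimal graph has at most $(d+1)n$ edges, and for $d=2$ some
optimal graph is planar~\cite{dks}.  The edges are not known in
advance, however, so the quadratic program has $\binom n2$ variables.
Cheng, Cheong, Lee and Ren~\cite{cclr} noted that a classical solver
takes $\tilde O(n^6)$ time, and set out to find something much faster.
They obtained an $O(n^2)$-time algorithm for $d=1$, where only
consecutive points need to be joined, and left higher dimensions open.
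General solvers do better on the dual program, which for fixed~$d$ has
$O(n)$ variables and $\Theta(n^2)$ sparse constraints.  For instance,
linear programs of this shape can be solved to high accuracy in
$\tilde O(n^{2.5})$ time~\cite{ls}.  Any method that writes the
program down needs $\Omega(n^2)$ time.

In the plane, one may hope to choose the edges first.  On the basis of
experiments, Cheng et al.\ suggested that the Delaunay triangulation
might contain a provably good graph.  The following example shows that
it need not.  Take three concentric regular $N$-gons of radii $1-1/N$,
$1$ and $1+1/N$, with the middle one rotated by half a step.  The
three boundary cycles give $Q = O(N^{-3})$.  But every Delaunay edge
at a vertex of the middle polygon leads to another polygon, and this
forces $Q = \Omega(N^{-1})$.  In Section~\ref{sec:delaunay} we prove
this, and show that the worst-case loss is $\Theta(n^2)$.

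Our main result is that one can optimize over all pairs in less time
than it takes to list them.  Let $\Delta$ be the \emph{spread} of~$P$,
the ratio of its largest to its smallest distance, and let $\omega <
2.372$ be the exponent of matrix multiplication~\cite{mm}.  For $d=2$
and $0<\varepsilon<1$, we give a randomized Real-RAM algorithm that,
with high probability, finds a planar graph with feasible weights and
$Q \leq (1+\varepsilon)\Qs$ in time
\[
n^{3/4+\omega/2+o(1)}\log^{O(1)}(n\Delta/\varepsilon).
\]
This is $O(n^{1.94})$ whenever $\log(\Delta/\varepsilon) \leq n^{o(1)}$.
To our knowledge, no subquadratic bound was known for $d=2$.

The algorithm is an interior-point method that handles the dual
program implicitly.  The dual assigns a vector $u_p\in\Reals^2$ and a
number $z_p \geq 0$ to every point, subject to
\[
T_{pq} := \ip{u_p-u_q}{p-q} - z_p - z_q \geq 0 \qquad\text{for all } p\neq q.
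\]
For $z=0$ these constraints describe the expansive motions
of~$P$~\cite{rss}.  Each iteration has to solve dense linear systems
whose entries involve negative powers of the slacks~$T_{pq}$.  If
$u_p=p$ and $z=0$, the slacks are squared distances, and a
well-separated pair decomposition~\cite{ck} represents them compactly.
In general they do not resemble distances: they can be tiny along a
line and huge across it, and they change in every iteration.  Our main
tool, developed in Section~\ref{sec:slack}, is a replacement for the
well-separated pair decomposition.  It applies to every dual solution
whose slacks and triangle areas lie in a polynomial range.  It can be
built in almost linear time, and its graph has separators almost as
small as those of planar graphs.  In Section~\ref{sec:alg} we combine
it with nested dissection~\cite{lrt} and the volumetric
barrier~\cite{va}.

\section{Restricting the graph to Delaunay edges}
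\label{sec:delaunay}

From now on $P$ consists of $n\geq 3$ distinct points in the plane.
For any weights~$w$ and any vectors $u=(u_p)_{p\in P}$, the
Cauchy--Schwarz inequality gives
\begin{equation}
  \sum_{\{p,q\}} w_{pq}\ip{u_p-u_q}{p-q} = -\sum_p \ip{u_p}{v_p}
  \leq \|u\|\sqrt{Q(w)},
  \label{eq:dual}
\end{equation}
where $\|u\|^2=\sum_p\|u_p\|^2$.  For an edge set~$E$ that covers
every point, let $Q_E$ be the minimum of~$Q$ over the feasible weights
supported on~$E$.

\begin{theorem}
  If $E$ is the edge set of a Delaunay triangulation of~$P$, then $Q_E
  \leq 36n^2\Qs$.  For every $N\geq 6$ there is a set of $n=3N$ points
  all of whose Delaunay triangulations have $Q_E = \Omega(n^2)\,\Qs$.
\end{theorem}
\begin{proof}
  Join every point to one nearest neighbor.  These edges are Delaunay
  edges, and at most six of them meet at a point.  Let $o$ be a point
  whose nearest-neighbor distance~$r$ is largest.  Unit weights give
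  $Q_E\leq 36nr^2$.  Now put $u_o=0$ and $u_p=(p-o)/\|p-o\|$ for
  $p\neq o$.  All inner products on the left of~\eqref{eq:dual} are
  non-negative, and those that involve~$o$ are at least~$r$.  Hence
  $r\leq\sqrt{n\Qs}$, which proves the upper bound.

  For the lower bound, let $h=1/N$.  Place $N$ middle points on the
  unit circle at the angles $2\pi i/N$.  Place $N$ points on each of
  the circles of radii $1\pm h$, at the angles $2\pi(i+\frac12)/N$.
  Weight~$\frac12$ on the three cycles gives $\|v_p\|=O(N^{-2})$, so
  $\Qs=O(N^{-3})$.

  A disk that contains two middle points contains an arc of the unit
  circle between them, and so it contains two consecutive middle
  points $a$ and~$b$.  It then contains one of the two half-disks with
  diameter~$ab$.  One of these has an inner point in its interior, and
  the other an outer point.  So no Delaunay edge joins two middle
  points.  Put $u_p=(\|p\|-1+h)\,p/\|p\|$.  Then $\|u\|^2=5Nh^2$ and
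  $\ip{u_p-u_q}{p-q}\geq(\|p\|-\|q\|)^2$.  For feasible weights on~$E$,
  the edges at middle points have total weight at least~$N$.  By
  \eqref{eq:dual} we get $Nh^2\leq\sqrt{5Nh^2Q_E}$, that is, $Q_E\geq
  1/(5N)$.
\end{proof}

\section{An implicit representation of the slack matrix}
\label{sec:slack}

Throughout this section, $u$ and $z\geq0$ are fixed.  We assume that,
for a given $\Lambda\geq n$, the slacks~$T_{pq}$ with $p\neq q$ lie in
$[1/\Lambda,\Lambda]$.  Writing $\hat p=(p,1)\in\Reals^3$, we assume
the same of $|\det(\hat p,\hat q,\hat r)|$ for distinct $p,q,r \in P$.
In particular, no three points are collinear.  The notation
$\Os(\cdot)$ hides a factor of $n^{o(1)}\log^{O(1)}\Lambda$.  ``With
high probability'' means with probability at least $1-\Lambda^{-c}$,
for any desired constant~$c$.  A \emph{$\rho$-sample} of a set
contains each element independently with probability~$\rho$.

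Let $\ell_p=(-u_p,\ \ip{u_p}{p}-z_p)\in\Reals^3$ and $\phi_p=(\hat
p,\ell_p)\in\Reals^6$.  Then
\[
T_{pq}=\ip{\ell_p}{\hat q}+\ip{\ell_q}{\hat p}
\]
is bilinear in $\phi_p$ and~$\phi_q$.  We use this formula on the
diagonal too, so that $T_{pp}=-2z_p\leq0$.  For $f,g\in\Reals^P$,
write $T(f,g)=\sum_{p,q}f_pg_qT_{pq}$.  The formula shows that
\begin{equation}
  T(f,g)=0 \qquad\text{whenever}\quad
  \sum_p f_p\hat p=\sum_p g_p\hat p=0.
  \label{eq:null}
\end{equation}

\subsection{Crossing segments}

If segments $pq$ and $cd$ with four distinct endpoints cross, then
$\alpha_p\hat p+\alpha_q\hat q=\alpha_c\hat c+\alpha_d\hat d$ for
positive coefficients that are unique up to scaling.
By~\eqref{eq:null},
\begin{equation}
  \alpha_p\alpha_qT_{pq}+\alpha_c\alpha_dT_{cd}
  =\sum_{r\in\{p,q\}}\sum_{s\in\{c,d\}}\alpha_r\alpha_sT_{rs}
  +\sum_{r\in\{p,q,c,d\}}\alpha_r^2z_r .
  \label{eq:cross}
\end{equation}
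This is the equilibrium stress on four points that underlies the
planarity results in~\cite{dks,rss}.  We say that $(p,q)$ is
\emph{above}~$cd$ if the segments cross and
$\alpha_p\alpha_qT_{pq}\geq\alpha_c\alpha_dT_{cd}$.  Of two crossing
segments, at least one is above the other.  We call $p$ the
\emph{tail} and $q$ the \emph{head} of the ordered pair~$(p,q)$.

The first lemma says that the pairs above a fixed segment come in few
types.

\begin{lemma}
  \label{lem:classes}
  Fix $c\neq d$, and let $\beta_r=1/|\det(\hat r,\hat c,\hat d)|$ for
  $r\neq c,d$.  The pairs above~$cd$ can be partitioned into
  $O(\log^3\Lambda)$ classes such that any pairs $(p,q)$ and $(p',q')$
  in the same class satisfy $p\neq q'$ and
  $\beta_{q'}T_{pq'}\leq40\,\beta_qT_{pq}$.
\end{lemma}
\begin{proof}
  For a pair $(p,q)$ above~$cd$ we have $\beta_p\hat p+\beta_q\hat
  q=a\hat c+b\hat d$, where $a=\beta_p\beta_q|\det(\hat p,\hat q,\hat
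  d)|$ and $b=\beta_p\beta_q|\det(\hat p,\hat q,\hat c)|$.  Let
  $t=\beta_p\beta_qT_{pq}$.  Classify the pair by the side of the
  line~$cd$ that contains~$p$, and by $\lfloor\log_2a\rfloor$,
  $\lfloor\log_2b\rfloor$ and $\lfloor\log_2t\rfloor$.

  Consider two pairs in one class, and scale~$T$ so that
  $t,t'\in[1,2)$.  The points $p$ and~$q'$ lie on opposite sides, so
  they are distinct.  With $e_r$ the unit vectors of~$\Reals^P$, put
  $f=\beta_pe_p+\beta_qe_q$ and $g=ae_c+be_d$, and define $f'$
  and~$g'$ in the same way.  As $(p,q)$ is above~$cd$,
  equation~\eqref{eq:cross} gives
  \[
  T(f,g)+\beta_p^2z_p+\beta_q^2z_q+a^2z_c+b^2z_d\leq2t<4.
  \]
  All terms are non-negative, and the same bound holds for the second
  pair.  It follows that $T(f,g')\leq2T(f,g)<8$, that $T(f',g)<8$, and
  that $-T(g,g')\leq2aa'z_c+2bb'z_d<16$.  By~\eqref{eq:null},
  $T(f-g,f'-g')=0$, and so $T(f,f')<32$.  Only diagonal entries of~$T$
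  can be negative, so
  \[
  \beta_p\beta_{q'}T_{pq'}\leq T(f,f')+2\beta_p^2z_p+2\beta_q^2z_q
  <40\leq40\,\beta_p\beta_qT_{pq}. \qedhere
  \]
\end{proof}

For $q\neq p$ and $R\subseteq P$, we say that $q$ is
\emph{$\lambda$-dominated at~$p$ by~$R$} if
\begin{equation}
  \frac{\phi_q}{T_{pq}}=\sum_{c\in R\setminus\{p\}}\mu_c\,\frac{\phi_c}{T_{pc}}
  \qquad\text{for some $\mu$ with}\quad \sum_c|\mu_c|\leq\lambda .
  \label{eq:dom}
\end{equation}
For $p,p'\notin R$, let $d_R(p,p')=\max_{c\in
  R}|\ln(T_{pc}/T_{p'c})|$, which is zero if $R$ is empty.  Two rows
of~$T$ that are close on~$R$ are also close on all dominated columns.

\begin{lemma}
  \label{lem:transfer}
  Let $\lambda\geq1$ and $d_R(p,p')\leq\eta\leq1/(8\lambda)$.  If $q$
  is $\lambda$-dominated at~$p$ by~$R$, then $q\neq p'$,
  $|\ln(T_{p'q}/T_{pq})|\leq4\lambda\eta$, and $q$ is
  $2\lambda$-dominated at~$p'$ by~$R$.
\end{lemma}
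\begin{proof}
  Apply the linear function $\phi_c\mapsto T_{p'c}-T_{pc}$
  to~\eqref{eq:dom}.  This gives
  $|T_{p'q}/T_{pq}-1|\leq2\lambda\eta\leq\frac14$.  So $T_{p'q}>0$,
  and the first two claims follow.  Replacing $p$ by~$p'$
  in~\eqref{eq:dom} multiplies each coefficient by at most
  $\frac43e^{\eta}<2$.
\end{proof}

\subsection{Thin sets of pairs}

A set~$\Gamma$ of ordered pairs is \emph{$g$-thin} if every point is
the tail of at most $g$ pairs of~$\Gamma$, and for all $c\neq d$, the
pairs of~$\Gamma$ above~$cd$ have at most $g$ distinct heads.  The
union of a $g$-thin and a $g'$-thin set is $(g+g')$-thin.  Thin sets
are a directed special case of Wood's gap-cover-planar
drawings~\cite{wood}.  The next lemma adapts facts known for those.
Its second part uses a sampling argument that Wood attributes to
Pinchasi.

\begin{lemma}
  \label{lem:thin}
  Let $\Gamma$ be $g$-thin, where $g \geq 1$.
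  \begin{enumerate}
  \item[(a)] The undirected graph that $\Gamma$ induces on any $m$
    points has treewidth $O(g\sqrt m\log n)$.
  \item[(b)] Join $c$ and~$c'$ whenever $(p,c),(p,c')\in\Gamma$ for
    some~$p$.  The resulting graph is $O(g)$-degenerate.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) For each of the $m$ points~$q$, form the star consisting of~$q$
  and the segments of the induced pairs with head~$q$.  The
  intersection graph of the stars is a string graph that contains our
  graph.  Each point of~$P$ lies in at most $g+1$ stars, and each of
  the at most $gm$ segments is crossed from above by at most $g$
  stars.  So the string graph has $O(g^2m)$ edges.  A string graph
  with $k\geq2$ edges has a $\frac23$-balanced separator of size $O(\sqrt
  k\log k)$~\cite{mat-string}.  Applying this recursively gives the
  treewidth bound.

  (b) Suppose that a set~$U$ spans $k$ edges, and fix a common
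  tail~$p$ for each edge~$cc'$.  The \emph{obstacles} of~$cc'$ are the
  point~$p$, the heads of the pairs of~$\Gamma$ with tail~$p$, and the
  heads of the pairs of~$\Gamma$ above $pc$ or~$pc'$, except for $c$
  and~$c'$ themselves.  There are at most $4g$ obstacles.  Take a
  $\rho$-sample of~$U$ with $\rho=1/(8g)$.  Keep an edge if both of
  its ends and none of its obstacles are sampled, which has
  probability at least~$\rho^2/2$.  Draw a kept edge as the
  path~$cpc'$.

  The paths of two kept edges with no common end have no common
  vertex.  They do not cross either, since the head of the upper
  segment would be a sampled obstacle of the other edge.  By the
  Hanani--Tutte theorem~\cite{tutte}, the kept edges form a planar
  graph.  Hence $k\rho^2/2\leq3\rho|U|$, and $k\leq48g|U|$.
\end{proof}

We obtain thin sets by random sampling.

\begin{lemma}
  \label{lem:sample}
  Take a $\rho$-sample of a family of at most $n$ vectors
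  in~$\Reals^6$.  With high probability, all but
  $O(\rho^{-1}\log\Lambda)$ members of the family are linear
  combinations of sampled vectors with coefficients of total absolute
  value at most~$6$.
\end{lemma}
\begin{proof}
  Among the sampled vectors, choose a basis of their span that has
  maximum volume.  By Cramer's rule, the sample lies in the
  parallelepiped of combinations of this basis with coefficients
  in~$[-1,1]$.  The family determines at most $(n+1)^6$ such
  parallelepipeds.  One that misses more than $C\rho^{-1}\ln\Lambda$
  members contains the sample with probability at most~$\Lambda^{-C}$.
\end{proof}

For $R\subseteq Y\subseteq P$, call a pair $(p,q)$ with $p\in P$ and
$q\in Y\setminus\{p\}$ \emph{exposed for $(Y,R)$} if $q$ is not
$240$-dominated at~$p$ by~$R$.

\begin{lemma}
  \label{lem:exposed}
  If $R$ is a $\rho$-sample of~$Y$, then with high probability the
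  exposed pairs form an $O(\rho^{-1}\log^4\Lambda)$-thin set.
\end{lemma}
\begin{proof}
  To bound the pairs with tail~$p$, apply Lemma~\ref{lem:sample} to
  the vectors $\phi_q/T_{pq}$.  Next, fix $cd$ and a class from
  Lemma~\ref{lem:classes}.  Let $B$ be the set of heads in~$Y$ of the
  pairs in this class.  This set does not depend on~$R$.  By
  Lemma~\ref{lem:sample}, all but $O(\rho^{-1}\log\Lambda)$ points
  $q\in B$ satisfy $\beta_q\phi_q=\sum_{q'\in B\cap
    R}\mu_{q'}\beta_{q'}\phi_{q'}$ with $\sum|\mu_{q'}|\leq6$.  For
  every pair $(p,q)$ in the class with such a head,
  \[
  \frac{\phi_q}{T_{pq}}=\sum_{q'\in B\cap R}\mu_{q'}\,
  \frac{\beta_{q'}T_{pq'}}{\beta_qT_{pq}}\cdot\frac{\phi_{q'}}{T_{pq'}} .
  \]
  The middle factors lie in $(0,40]$, so $(p,q)$ is not exposed.  A
  union bound over all tails, segments and classes completes the
  proof.
\end{proof}

\subsection{Clustering the rows}

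Fix the parameters
\[
h=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad k=2^h,\qquad
\delta=\frac1{6\log_2n},\qquad \eta=\frac{\delta}{12000}.
\]
Note that $k^h\geq n$, and that $C^h=n^{o(1)}$ for every constant~$C$.
We first show that the rows of~$T$, restricted to a set~$R$ of
columns, form only $\Os(|R|)$ groups of nearly equal rows.  The proof
uses sampling levels in the manner of Thorup and Zwick~\cite{tz}.  The
algorithm does not need to compute the objects in this lemma.

\begin{lemma}
  \label{lem:groups}
  For every non-empty $R\subseteq P$ there are an $\Os(1)$-thin
  set~$\Gamma$, a partition of $P\setminus R$ into groups of
  $d_R$-diameter at most~$\eta$, and a \emph{host} in~$R$ for every
  group, with the following properties.  Each point hosts $\Os(1)$
  groups.  If $d_R(p,a)\leq1$ and the group of~$a$ has host~$c$, then
  $(p,c)\in\Gamma$.
\end{lemma}
\begin{proof}
  Let $R^0=R$, and let $R^{i+1}$ be a $(1/k)$-sample of~$R^i$ for
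  $0\leq i\leq h$.  Let $\Gamma$ consist of the pairs that are exposed
  for some $(R^i,R^{i+1})$.  By Lemma~\ref{lem:exposed}, with positive
  probability $R^{h+1}$ is empty and $\Gamma$ is $\Os(1)$-thin.  Fix
  such an outcome, and let $i(c)$ be the largest~$i$ with $c\in R^i$.

  Let $\kappa=2000$.  For $a\notin R$, consider the vectors
  $\psi_c=\kappa^{i(c)}\phi_c/T_{ac}$ for $c\in R$.  Choose among them
  a basis of their span that has maximum volume, and call the
  corresponding points the \emph{anchors} of~$a$.  There are between
  one and six anchors.  All coordinates of every~$\psi_c$ in this
  basis lie in~$[-1,1]$.  In particular, every point of~$R$ is
  $6\kappa^h$-dominated at~$a$ by the anchors.

  We claim that $(p,c)\in\Gamma$ if $c$ is an anchor of~$a$ and
  $d_R(p,a)\leq1$.  Otherwise $c$ is $240$-dominated at~$p$ by
  $R^{i(c)+1}$, and hence $240e^2$-dominated at~$a$ by this set.  Then
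  $\psi_c$ is a combination of the vectors~$\psi_{c'}$ with
  coefficients of total absolute value at most $240e^2/\kappa<1$.
  This is impossible, as one coordinate of~$\psi_c$ equals~$1$.

  Taking $p=a$, we see that every anchor set is a clique in the graph
  of Lemma~\ref{lem:thin}(b).  Order the points so that each has
  $\Os(1)$ later neighbors in that graph, and let the host of an
  anchor set be its first member.  Each point then hosts $\Os(1)$
  anchor sets.  Put two points in the same group if they have the same
  anchors~$c$, and their values $\ln T_{ac}$ agree when rounded down
  to multiples of $\eta/(24\kappa^h)$.  This makes
  $O(\kappa^h\eta^{-1}\log\Lambda)^6=\Os(1)$ groups for each anchor
  set.  By Lemma~\ref{lem:transfer}, each group has $d_R$-diameter at
  most~$\eta$.
\end{proof}

We can now halve the number of rows, at the price of a thin set of
exceptional entries.  The construction uses conflict lists in the
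style of Clarkson and Shor~\cite{cs}.

\begin{lemma}
  \label{lem:halve}
  There is a number $m_0=\Os(1)$ with the following property.  Given
  $Y\subseteq P$ of size $m>m_0$, we can compute with high probability
  in $\Os(m)$ time a set $Y'\subseteq Y$ of size at most~$m/2$, a map
  $\pi\colon Y\to Y'$ that fixes every point of~$Y'$, and an $\Os(1)$-thin set
  $\NN\subseteq Y\times Y$, such that:
  \begin{enumerate}
  \item[(i)] If $p,q\in Y$ are distinct and $(p,q)\notin\NN$, then
    $\pi(p)\neq q$ and $|\ln(T_{\pi(p)q}/T_{pq})|\leq\delta$.
  \item[(ii)] There is an $\Os(1)$-thin set~$\Gamma$ such that every
    fiber of~$\pi$ with more than one point has a host~$c$ with
    $(p,c)\in\Gamma$ for all $p$ in the fiber.  Each point hosts
    $\Os(1)$ fibers.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $\rho\leq1$ be a parameter to be fixed later, and let
  $\rho_i=\rho k^{i-h}$.  We work in stages $i=1,\dots,h$.  Stage~$i$
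  draws a fresh $\rho_i$-sample~$R_i$ of~$Y$.  Write $\bar
  R_i=R_1\cup\dots\cup R_i$.  After stage~$i$, the set $Y\setminus\bar
  R_i$ is partitioned into clusters.  Each cluster~$A$ has a test set
  $S(A)\subseteq\bar R_i$ and a list $L(A)\subseteq Y$.  Initially
  there is one cluster~$Y$, with an empty test set and with list~$Y$.

  Stage~$i$ splits a cluster~$A$ as follows.  Let $S=S(A)\cup(L(A)\cap
  R_i)$.  Greedily choose a maximal set of \emph{centers} in
  $A\setminus R_i$ whose pairwise $d_S$-distances exceed~$\eta$.
  Assign each point of $A\setminus R_i$ to a center within
  distance~$\eta$.  The new cluster with center~$a$ has test set~$S$.
  Its list is obtained from~$L(A)$ by deleting the points $q\neq a$
  that are $6$-dominated at~$a$ by~$S$.

  Apply Lemma~\ref{lem:transfer} at the stage where a point~$q$ is
  deleted.  This gives the following invariant for every cluster~$A$:
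  \begin{itemize}
  \item[$(\ast)$] If $p,p'\in A$ and $q\in Y\setminus L(A)$, then $q$
    is $12$-dominated at~$p$ by~$S(A)$, and
    $|\ln(T_{pq}/T_{p'q})|\leq1$.
  \end{itemize}
  Also, every point sampled so far lies in~$S(A)$ or outside~$L(A)$.

  \paragraph{Sizes.}
  With high probability, the lists after stage~$i$ have size
  $\Os(1/\rho_i)$.  For $i=0$ this holds because $1/\rho_0\geq n$.
  For $i \geq 1$, condition on the earlier stages and apply
  Lemma~\ref{lem:sample}, for every potential center $a\in A$, to the
  vectors $\phi_q/T_{aq}$ with $q\in L(A)\setminus\{a\}$.  It follows
  by a Chernoff bound that $|L(A)\cap R_i|=\Os(k)$, so all test sets
  have size~$\Os(1)$.  By Lemma~\ref{lem:groups} with $R=S$, a cluster
  is split into $\Os(1)$ parts.

  To count all clusters after stage~$i$, let $Z$ be a group of
  Lemma~\ref{lem:groups} for $R=\bar R_i$, and fix $b\in Z$.  Consider
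  one split in a stage up to~$i$, with test set~$S$.  The centers~$a$
  of the parts that meet~$Z$ satisfy $d_S(a,b)\leq2\eta$.  The vectors
  $(T_{ac}/T_{bc})_{c\in S}$ lie in a linear space of dimension at
  most six.  In the maximum norm they lie in a ball of radius~$3\eta$,
  and they are at least $\eta/2$ apart.  So there are at most $13^6$
  of them, and $Z$ meets at most $13^{6h}=n^{o(1)}$ clusters.  Hence
  there are at most $\chi\cdot(1+|\bar R_i|)$ clusters after
  stage~$i$, where $\chi=\Os(1)$ does not depend on~$\rho$.  With high
  probability $|\bar R_i|=O(\rho_im+\log\Lambda)$.

  \paragraph{Output.}
  Let $Y'$ consist of~$\bar R_h$ and the centers of the final
  clusters, and let $\pi$ map each final cluster to its center.  We
  take $1/\rho$ and $m_0/\log\Lambda$ to be sufficiently large
  constant multiples of~$\chi$.  Then, with high probability,
  $|Y'|\leq m/2$ and $R_h\neq\emptyset$.  Let $\NN$ consist of the
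  pairs $(p,q)$ such that $p$ lies in a final cluster~$A$, and $q\in
  L(A)\setminus\{p\}$ is not $3000$-dominated at~$p$ by~$S(A)$.

  By~$(\ast)$, every point of~$R_h$ is $12$-dominated at~$p$
  by~$S(A)$.  Since $240\cdot12\leq3000$, every pair of~$\NN$ is
  exposed for $(Y,R_h)$.  So $\NN$ is $\Os(1)$-thin by
  Lemma~\ref{lem:exposed}.  Property~(i) is trivial for $p\in\bar
  R_h$.  For any other~$p$, the point~$q$ is $3000$-dominated at~$p$
  by~$S(A)$, either by~$(\ast)$ or by the definition of~$\NN$, and (i)
  follows from Lemma~\ref{lem:transfer}.  For~(ii), note that a final
  cluster has $d_{\bar R_h}$-diameter at most~$1$, again by~$(\ast)$.
  Apply Lemma~\ref{lem:groups} to~$\bar R_h$, and give each cluster
  the host of the group that contains its center.  A group contains at
  most $13^{6h}$ centers.

  \paragraph{Running time.}
  The greedy splits take $\Os(m)$ time per stage.  The number of
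  domination tests in stage~$i$ is at most the number of new clusters
  times the size of an old list, which is
  \[
  \Os(1+\rho_im)\cdot\min\{m,\ \Os(1/\rho_{i-1})\}=\Os(m).
  \]
  Computing $\NN$ takes $\Os(m/\rho)=\Os(m)$ further tests.  By
  duality, each test is a linear program with six variables and
  $\Os(1)$ constraints.
\end{proof}

Starting from $Y_0=P$, apply Lemma~\ref{lem:halve} repeatedly.  This
gives maps $\pi_j\colon Y_j\to Y_{j+1}$ and sets~$\NN_j$, until
$|Y_J|\leq m_0$ for some $J\leq\log_2n$.  (The process resembles the
contraction sequences that define twin-width~\cite{tww}.)  Form a
forest with a node $[p,j]$ for each $p\in Y_j$, where the parent of
$[p,j]$ is $[\pi_j(p),j+1]$.  Its leaves are the points of~$P$.  The
following ordered pairs of nodes are called \emph{links}:
\begin{itemize}
\item $([p,j],[q,j])$ for $(p,q)\in\NN_j$;
\item $([p,j+1],[q,j])$ for $(q,p)\in\NN_j$ with $p\in Y_{j+1}$;
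\item $([p,J],[q,J])$ for distinct $p,q\in Y_J$.
\end{itemize}
In each case the \emph{value} of the link is~$T_{pq}$.  Let $G$ be the
graph formed by the forest edges and the links.  If $p_j$ and~$q_j$
denote the ancestors of two leaves $p$ and~$q$ at level~$j$, then the
\emph{chain} of $(p,q)$ is the sequence
\[
(p_0,q_0),\ (p_1,q_0),\ (p_1,q_1),\ (p_2,q_1),\ \dots,\ (p_J,q_J).
\]

\begin{theorem}
  \label{thm:rep}
  Under the assumptions of this section, the graph~$G$ can be computed
  with high probability in $\Os(n)$ time, and it has the following
  properties.  For all $p\neq q$, the chain of $(p,q)$ contains a
  link, and the value of its first link is within a factor $e^{1/3}$
  of~$T_{pq}$.  Every subgraph of~$G$ with $m$ nodes has treewidth
  $\Os(\sqrt m)$.
\end{theorem}
\begin{proof}
  The time bound follows from Lemma~\ref{lem:halve}.  Suppose that a
  pair of nodes in the chain stands for two distinct points and is not
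  a link.  By Lemma~\ref{lem:halve}(i), the next pair also stands for
  two distinct points, and the slack changes by a factor of at
  most~$e^\delta$.  So we reach a link after at most $2J$ steps, and
  $2J\delta\leq\frac13$.

  For the treewidth, insert a new node between every node that has
  several children and all of these children.  Map the new node to the
  host of the fiber, and map $[p,j]$ to~$p$.  Every point has $\Os(1)$
  preimages.  Every edge is mapped to a single point, or to a pair in
  the union of the $2J+1$ thin sets formed by the sets~$\NN_j$, the
  sets~$\Gamma$ of Lemma~\ref{lem:halve}(ii), and the pairs
  within~$Y_J$.  By Lemma~\ref{lem:thin}(a), any $2m$ nodes of the
  enlarged graph induce treewidth $\Os(\sqrt m)$.  A subgraph of~$G$
  with $m$ nodes is a minor of such a graph.
\end{proof}

\section{The algorithm}
\label{sec:alg}

A quantity is called \emph{polynomial} if it is at most
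$(n\Delta/\varepsilon)^{O(1)}$, and \emph{inverse polynomial} if it is
positive and its reciprocal is polynomial.  From now on, $\Lambda$ is
a sufficiently large fixed power of $n\Delta/\varepsilon$.

Scale and translate~$P$ so that its smallest distance is~$2$ and it
contains the origin, and let $D=3\Delta$.  We will move each point by
at most some $\xi\leq\frac12$.  Before and after the move, all
distances are at least~$1$ and all points have norm at most~$D$.  So
\eqref{eq:dual} with $u_p=p$ gives
\begin{equation}
  \sum_{\{p,q\}}w_{pq}\leq D\sqrt{nQ(w)}
  \label{eq:total}
\end{equation}
for all $w\geq0$.  Hence $\Qs\geq1/(4D^2)$, and the move changes
$\sqrt{Q(w)}$ by a relative amount of at most $4\xi D\sqrt n$.  This
is negligible for a small inverse polynomial~$\xi$.

We round the points to a grid of mesh~$\xi/2$, and add
$\xi'\cdot(i,i^2)$ to the $i$th point.  Each $\det(\hat p,\hat q,\hat
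r)$ becomes a quadratic polynomial in~$\xi'$ with non-zero leading
coefficient.  Its coefficients are polynomial in absolute value, and
those that are non-zero have absolute value at least~$\xi^2/4$.  For a
small inverse polynomial~$\xi'$, all the determinants are therefore at
least inverse polynomial in absolute value.  We work with the moved
points.

\subsection{From the central path to weights}

Let $\zeta$ be a small inverse polynomial, and let $E$ be an edge set
that covers every point.  Let $\Omega(E)$ be the polytope of all
$x=(u,z)\in\Reals^{3n}$ such that
\[
T_{pq}\geq0\ \text{ for } pq\in E,\qquad z_p\geq\zeta\ \text{ for } p\in P,
\qquad \|x\|_\infty\leq40nD^2 .
\]
We write all these constraints in the form
$s_e(x)=\ip{a_e}{x}-b_e\geq0$, and put $\bar a_e=a_e/s_e(x)$.  Our
objective is to minimize
\[
f(x)=\|u\|^2-2\sum_pz_p .
\]
The point~$x^0$ with $u_p=5\zeta p$ and $z_p=2\zeta$ has all slacks at
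least~$\zeta$, and $f(x^0)\leq\frac12$.

We use two self-concordant barriers~$F$ for $\Omega(E)$.  For each of
them there are positive weights~$\tau_e(x)$, at least inverse
polynomial, such that
\begin{equation}
  \nabla F=-\sum_e\tau_e\bar a_e, \qquad H\preceq\nabla^2F\preceq3H,
  \qquad\text{where}\quad H=\sum_e\tau_e\bar a_e\bar a_e^{\top}.
  \label{eq:barrier}
\end{equation}
Let $\nu$ be an upper bound on both the barrier parameter and
$\sum_e\tau_e$, and let $m$ be the number of constraints.  The first
barrier is the logarithmic one, with $\tau_e=1$ and $\nu=m$.  The
second is the combined volumetric--logarithmic barrier~\cite{va},
\[
F=C\sqrt{m/n}\,\Big(\frac12\ln\det M-\theta\sum_e\ln s_e\Big),\qquad
M=\sum_e\bar a_e\bar a_e^{\top},\qquad \theta=\frac{3n-1}{m-1}.
\]
For a suitable absolute constant~$C$, it is self-concordant with
$\nu=O(\sqrt{mn})$, and \eqref{eq:barrier} holds with
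$\tau_e=C\sqrt{m/n}\,(\sigma_e+\theta)$, where $\sigma_e=\bar
a_e^{\top}M^{-1}\bar a_e$~\cite{an97,an00,nn}.

Let $x_t$ minimize $tf+F$.  Then $t\nabla f(x_t)=\sum_e\tau_e\bar
a_e$, and so
\begin{equation}
  t\,\ip{\nabla f(x_t)}{x^0-x_t}
  =\sum_e\tau_e\Big(\frac{s_e(x^0)}{s_e(x_t)}-1\Big).
  \label{eq:center}
\end{equation}

\begin{lemma}
  \label{lem:weights}
  Let $\gamma$ be inverse polynomial.  Let $\zeta$ be a sufficiently
  small inverse polynomial, and then let $t$ be a sufficiently large
  polynomial.  The weights $w_e=\tau_e(x_t)/(2t\,s_e(x_t))$ on the edges
  $e\in E$ have all weighted degrees at least $1-\gamma$, and
  $\sqrt{Q(w)}\leq\sqrt{Q_E}+\gamma$.  This remains true if we delete
  the edges with $s_e(x_t)\geq\zeta/2$.
\end{lemma}
\begin{proof}
  Write $x_t=(u,z)$.  By convexity and~\eqref{eq:center}, $f(x_t)\leq
  f(x^0)+\nu/t\leq1$.  Every point has an edge, so $z_p\leq4D\|u\|$.
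  Together these bounds give $\|u\|\leq9nD$ and $z_p\leq36nD^2$.  So
  the box constraints have slack at least~$1$.

  Define $w_e$ by the same formula for all constraints, and write
  $w_p$ for the multiplier of $z_p\geq\zeta$.  We have $\frac12\nabla
  f(x_t)=\sum_ew_ea_e$, and the multipliers of the box constraints sum
  to at most~$\nu/t$.  The $u$-coordinates of this equation give
  $\|u+v\|\leq\nu/t$, where $v=(v_p)_{p \in P}$.  The $z$-coordinates show
  that the weighted degree of~$p$ is within $\nu/t$ of $1+w_p$.  In
  particular, $\sqrt{Q(w)}\leq10nD$, and \eqref{eq:total} gives
  $\sum_pw_p\leq20n^2D^2$.

  Now take the inner product of the equation with~$x_t$.  The only
  positive values~$b_e$ are those equal to~$\zeta$, so
  \[
  \|u\|^2-\sum_pz_p=\sum_ew_e(s_e+b_e)\leq\nu/t+20n^2D^2\zeta=:\gamma'.
  \]
  Apply \eqref{eq:dual} to optimal feasible weights on~$E$.  Since
  $\ip{u_p-u_q}{p-q}\geq z_p+z_q$ on~$E$, we get
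  $\sum_pz_p\leq\|u\|\sqrt{Q_E}$.  Hence
  $\|u\|\leq\sqrt{Q_E}+\sqrt{\gamma'}$, which proves the bound
  on~$Q(w)$.  The deleted edges have total weight at most
  $\nu/(t\zeta)$, which is negligible for large~$t$.
\end{proof}

To find~$x_t$ we use the standard two-phase path-following
method~\cite{nn}.  It needs only the following approximate
information.  An \emph{evaluation} of~$F$ at~$x$ returns $\nabla F(x)$
and applies $(\tilde H+H_0)^{-1}$ to a vector, both up to a prescribed
inverse polynomial error.  Here $H_0$ is a given non-negative diagonal
matrix with polynomial entries, and $\tilde H$ is any matrix within a
constant factor of~$H$ in the semidefinite order.

\begin{lemma}
  \label{lem:path}
  For polynomial $t \geq 1$, the slacks of~$x_t$ can be approximated to any
  inverse polynomial relative error, by a point of $\Omega(E)$, using
  $\Os(\sqrt\nu)$ evaluations.  At every point evaluated, all slacks
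  are at least inverse polynomial.
\end{lemma}
\begin{proof}
  For a convex quadratic function~$g$, the function $F_t=tg+F$ is
  self-concordant.  Suppose that its Newton decrement at~$x$ is at
  most~$\frac1{10}$.  Then the sublevel set of~$x$ lies within local
  distance~$\frac14$ of~$x$.  Within local distance~$\frac12$, the
  Hessian and the slacks change only by constant factors~\cite{nn}.
  So gradient descent with preconditioner $\tilde H+t\nabla^2g$ and a
  small constant step size converges linearly.  After $O(\log\Lambda)$
  evaluations the decrement is below any prescribed inverse
  polynomial.  We have
  \[
  \nabla F_{t'}=(t'/t)\,\nabla F_t+(1-t'/t)\,\nabla F,
  \]
  and $\nabla F$ has dual local norm at most~$\sqrt\nu$.  We may
  therefore change $t$ by a factor $1\pm1/(20\sqrt\nu)$ and still have
  decrement at most~$\frac1{10}$.

  Start at~$x^0$ with $t=1$ and $g(x)=-\ip{\nabla F(x^0)}{x}$, using
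  the computed gradient, and decrease~$t$ to a small inverse
  polynomial.  The box constraints give an inverse polynomial lower
  bound on the eigenvalues of~$\nabla^2F$, so we can now replace $g$
  by~$f$ with a negligible change in the decrement.  Then increase~$t$
  to its target.  Equation~\eqref{eq:center} holds in both phases,
  with $g$ in place of~$f$.  Its left side is polynomial, and so all
  slacks along the path are at least inverse polynomial.
\end{proof}

\subsection{A subquadratic time implementation}

Let $E$ consist of all pairs, and let $F$ be the combined barrier, so
that $\sqrt\nu=O(n^{3/4})$.  The matrices $M$ and~$H$ are dense.  We
now use Theorem~\ref{thm:rep} to work with them as if they were the
matrices of planar graphs.

\begin{lemma}
  \label{lem:eval}
  If all slacks at~$x$ are at least inverse polynomial, then $F$ can
  be evaluated at~$x$ with high probability in $\Os(n^{\omega/2})$
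  time.
\end{lemma}
\begin{proof}
  The assumptions of Section~\ref{sec:slack} hold at~$x$.  Compute the
  graph~$G$ of Theorem~\ref{thm:rep}, using fresh random bits.  Let
  $\gamma$ be a small inverse polynomial.

  \paragraph{Negative powers of the slacks.}
  Fix $r\in\{1,2,3,4\}$.  For a link $(A,B)$, let $g_{AB}$ be the
  Taylor polynomial of $s\mapsto s^{-r}$ at the value of the link, of
  degree $O(\log\Lambda)$.  Let $g^+_{AB}$ be the polynomial of the
  next link on a chain through $(A,B)$, or zero if there is none.  This
  is well defined, as all such chains agree after $(A,B)$.  Put
  \[
  K_{pq}=\sum_{(A,B)}\big(g_{AB}-g^+_{AB}\big)(T_{pq}),
  \]
  where the sum is over the links with $p$ below~$A$ and $q$
  below~$B$.  These are exactly the links on the chain of~$(p,q)$, so
  the sum telescopes to the polynomial of the first link.  By
  Theorem~\ref{thm:rep}, $K_{pq}=(1\pm\gamma)\,T_{pq}^{-r}$ for $p\neq
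  q$.

  Let $\Phi_p$ be the vector of all monomials in~$\phi_p$ up to the
  chosen degree.  It has length $O(\log^6\Lambda)$.  Each summand
  equals $\Phi_p^{\top}C_{AB}\Phi_q$, for a matrix~$C_{AB}$ that
  depends only on the link.  We can therefore compute $Ky$ as in the
  fast multipole method~\cite{gr}.  Add the vectors $y_q\Phi_q$ up the
  forest, multiply by~$C_{AB}$ across each link, add the results down
  the forest, and take the inner product with~$\Phi_p$ at each
  leaf~$p$.  This is a linear circuit of depth $O(\log n)$.  It has
  $\Os(1)$ gates at each node of~$G$, and its wires join gates at the
  same node or at adjacent nodes.

  \paragraph{Sparse embedding.}
  Call a $3n\times3n$ matrix \emph{structured} if it is the sum of a
  diagonal matrix and $O(1)$ matrices of the form
  \[
  \sum_{p\neq q}K_{pq}\Psi_{pq}\,a_{pq}a_{pq}^{\top},
  \]
  where $\Psi$ has rank $\log^{O(1)}\Lambda$ and is given by factors
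  with polynomial entries.  The vector~$a_{pq}$ has two non-zero
  blocks, $(p-q,-1)$ at~$p$ and $(q-p,-1)$ at~$q$.  So a structured
  matrix~$S$ is the sum of a block-diagonal matrix~$S_0$ and of
  $\Os(1)$ copies of $K$ or~$K^{\top}$ with scaled rows and columns,
  each placed on one of the nine pairs of coordinates.  We obtain~$S_0$
  from the diagonal of~$K$ and from $\Os(1)$ products with $K$
  and~$K^{\top}$.

  Following a standard device (see, e.g.,~\cite{ifmm}), introduce one
  unknown for every gate of the circuits.  This gives
  $S=S_0+U(I-Z)^{-1}V$, where $Z$ records the wires between gates and
  $Z^{O(\log n)}=0$.  Thus $S$ is a Schur complement of
  \[
  \hat S=\begin{pmatrix}S_0&U\\-V&I-Z\end{pmatrix},
  \]
  and $\det\hat S=\det S$.  The graph of~$\hat S$ is contained in the
  graph obtained from~$G$ by replacing each node with a clique of
  size~$\Os(1)$.

  \paragraph{Nested dissection.}
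  A tree decomposition whose width is optimal up to a polylogarithmic
  factor can be found in almost linear time~\cite[Section~I.1.3]{bgs}.
  So in any subgraph of~$G$ with $n'$ nodes we can find a balanced
  separator of size at most $\chi\sqrt{n'}$, where $\chi=\Os(1)$.  We
  apply generalized nested dissection~\cite{lrt}.  That is, we recurse
  on both sides, each together with the separator, and eliminate the
  separator last.  We stop at size $\Theta(\chi^2\log^2n)$, so the
  subgraphs at each of the $O(\log n)$ depths have $O(n)$ nodes in
  total.

  With fast matrix multiplication, a subgraph with $n'$ nodes, $b$ of
  which belong to the separators of its ancestors, costs
  $\Os\big((b+\sqrt{n'})^2\,n'^{(\omega-2)/2}\big)$.  Charge each of
  these $b$ nodes to the nearest ancestor whose separator contains it.
  At each depth, a node is charged to a given ancestor at most twice.
  The total cost is therefore $\Os\big(\sum
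  n'^{\,\omega/2}\big)=\Os(n^{\omega/2})$.

  The elimination requires non-zero leading principal minors, so we
  apply it to $\hat S+\lambda I$.  The minors are monic polynomials
  in~$\lambda$, and a random choice among polynomially many values
  avoids all their roots with high probability.  The entries of~$\hat
  S$ are at most $\exp(\log^{O(1)}\Lambda)$ in absolute value, and
  $Z^{O(\log n)}=0$.  Hence values $0<\lambda\leq\exp(-\log^{c}\Lambda)$,
  for a large constant~$c$, change the Schur complement by less than
  any inverse polynomial that we need.  We conclude that if a
  structured matrix has eigenvalues between an inverse polynomial and
  a polynomial, then we can solve linear systems in it to inverse
  polynomial error in $\Os(n^{\omega/2})$ time.

  \paragraph{The gradient.}
  The vector $\sum_e\bar a_e$ takes $O(1)$ products with~$K$ for
  $r=1$.  It remains to find $\sum_e\sigma_e\bar a_e$.  For
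  $y\in\Reals^{3n}$, let $M'(y)=\sum_e\ip{\bar a_e}{y}\,\bar a_e\bar
  a_e^{\top}$.  Then
  \[
  \sum_e\sigma_e\ip{\bar a_e}{y}=\operatorname{tr}\big(M^{-1}M'(y)\big),
  \]
  and this linear form is the differential of $\ln\det(M+M'(y))$ at
  $y=0$.

  Replace $T_{pq}^{-2}$ and~$T_{pq}^{-3}$ by their approximations,
  giving weight~$\frac12$ to each ordering of a pair.  This yields
  structured matrices $\tilde M$ and~$\tilde M'(y)$, because the
  matrix with entries $\ip{a_{pq}}{y}$ has rank at most six.  We have
  $(1-\gamma)M\preceq\tilde M\preceq(1+\gamma)M$, and each term of
  $\tilde M'(y)$ has relative error at most~$\gamma$.  So the linear
  form changes by $O(\gamma)\sum_e\sigma_e|\ip{\bar a_e}{y}|$, which
  is negligible.

  The elimination above is a straight-line program of size
  $\Os(n^{\omega/2})$ in the variables~$y$.  It computes the
  determinant of the shifted embedding of $\tilde M+\tilde M'(y)$, and
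  it does not divide by zero at $y=0$.  The Schur complement is affine
  in~$y$, and the shift changes its coefficients negligibly.  By the
  theorem of Baur and Strassen~\cite{bs}, all partial derivatives at
  $y=0$ can be computed within a constant factor of the same cost.

  \paragraph{The Hessian.}
  We estimate the numbers~$\sigma_e$ by random projection, as
  in~\cite{ss}.  The eigenvalues of~$\tilde M$ lie between an inverse
  polynomial and a polynomial.  For $\mu$ in this range,
  $\sum_j2^j/(\mu+4^j)=\Theta(\mu^{-1/2})$, where the sum is over the
  integers $|j|\leq c\log\Lambda$ for a large constant~$c$.  Hence the
  symmetric matrix
  \[
  W=\sum_j2^j(\tilde M+4^jI)^{-1}
  \]
  satisfies $\|W\bar a_e\|^2=\Theta(\sigma_e)$.  Apply $W$ to
  $O(\log\Lambda)$ random sign vectors, and call the results~$y_i$.
  Let $\tilde\sigma_e$ be the average of $\ip{\bar a_e}{y_i}^2$
  over~$i$.  By the Johnson--Lindenstrauss lemma~\cite{ach}, with high
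  probability $\tilde\sigma_e+\theta=\Theta(\sigma_e+\theta)$ for
  all~$e$; the term~$\theta$ absorbs the errors of the linear solves.
  So $\sqrt{m/n}\sum_e(\tilde\sigma_e+\theta)\bar a_e\bar a_e^{\top}$
  is within a constant factor of~$H$.  The matrix with entries
  $\sum_i\ip{a_{pq}}{y_i}^2$ has rank $O(\log\Lambda)$.  Approximating
  $T_{pq}^{-4}$ and~$T_{pq}^{-2}$ therefore gives a structured
  matrix~$\tilde H$, and we can solve systems in $\tilde H+H_0$.
\end{proof}

The algorithm now has three steps.  Let $\gamma$ be a small inverse
polynomial, and choose $\zeta$ and~$t$ as in Lemma~\ref{lem:weights}.

First, we run the method of Lemma~\ref{lem:path} on all pairs, with
the combined barrier.  By Lemma~\ref{lem:eval}, this takes
$\Os(n^{3/4+\omega/2})$ time.  It gives a point~$x$ whose slacks are
within a factor~$2$ of those of~$x_t$.

Second, we list the set~$E_0$ of pairs with $T_{pq}<\zeta$ at~$x$.  No
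two of them cross, because the right side of~\eqref{eq:cross} is at
least
\[
\zeta(\alpha_p^2+\alpha_q^2+\alpha_c^2+\alpha_d^2)
\geq2\zeta(\alpha_p\alpha_q+\alpha_c\alpha_d).
\]
So $E_0$ is a planar graph.  For fixed~$p$, the condition
$T_{pq}<\zeta$ describes a halfspace in the five non-constant
coordinates of~$\phi_q$.  In~$\Reals^5$, after $O(n\log n)$
preprocessing, the points in a halfspace can be reported in time
$\sqrt n\log^{O(1)}n$ plus their number~\cite{mat-report}.  This step
thus takes $\Os(n^{3/2})$ time.  The set~$E_0$ contains all pairs
whose slack at~$x_t$ is below~$\zeta/2$.  By Lemma~\ref{lem:weights},
it covers every point, and
$\sqrt{Q_{E_0}}\leq(\sqrt{\Qs}+\gamma)/(1-\gamma)$.

Third, we run the method of Lemma~\ref{lem:path} on~$E_0$, with the
logarithmic barrier.  Now $\nu=O(n)$, and an evaluation takes
$\Os(n^{\omega/2})$ time by nested dissection on a planar graph.  We
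obtain the weights $1/(2t\,s_e)$ of Lemma~\ref{lem:weights} to inverse
polynomial relative error, which by~\eqref{eq:total} has a negligible
effect on~$Q$.  We divide them by the smallest weighted degree to make
them feasible.  Since $\Qs\geq1/(4D^2)$, small enough $\gamma$
and~$\xi$ give $Q\leq(1+\varepsilon)\Qs$ for the original points.

\begin{theorem}
  Given $n$ distinct points of spread~$\Delta$ in the plane and
  $0<\varepsilon<1$, a randomized Real-RAM algorithm computes, with
  high probability, a planar graph with feasible weights~$w$ such that
  $Q(w)\leq(1+\varepsilon)\Qs$, in time
  $n^{3/4+\omega/2+o(1)}\log^{O(1)}(n\Delta/\varepsilon)$.
\end{theorem}

\section{Conclusion}

Our bound counts arithmetic operations on real numbers, and its hidden
factors are too large for practical use.  The algorithm is also
approximate, and its running time depends on the logarithm of the
spread.  We do not know whether the exact optimum in the plane can be
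found with a subquadratic number of operations.

The factor $n^{3/4}$ is the iteration count of the combined barrier.
Barriers with nearly linear parameter exist.  If one of them can be
evaluated through Theorem~\ref{thm:rep} at the same cost, the exponent
would drop to $(1+\omega)/2$.

The proof of Theorem~\ref{thm:rep} rests on crossing segments, and so
it says nothing about three dimensions.  Whether a near-optimal graph
can be fitted in subquadratic time there remains open.

\small
\begin{thebibliography}{99}

\bibitem{ach} D.~Achlioptas.  Database-friendly random projections:
  Johnson--Lindenstrauss with binary coins.  \emph{J. Comput. Syst.
    Sci.}, 66:671--687, 2003.

\bibitem{mm} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu,
  and R.~Zhou.  More asymmetry yields faster matrix multiplication.
  In \emph{Proc. SODA}, 2025.

\bibitem{ifmm} S.~Ambikasaran and E.~Darve.  The inverse fast
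  multipole method.  arXiv:1407.1572, 2014.

\bibitem{an97} K.~M. Anstreicher.  Volumetric path following
  algorithms for linear programming.  \emph{Math. Program.},
  76:245--263, 1997.

\bibitem{an00} K.~M. Anstreicher.  The volumetric barrier for
  semidefinite programming.  \emph{Math. Oper. Res.}, 25:365--380,
  2000.

\bibitem{bs} W.~Baur and V.~Strassen.  The complexity of partial
  derivatives.  \emph{Theoret. Comput. Sci.}, 22:317--330, 1983.

\bibitem{bgs} A.~Bernstein, M.~Probst Gutenberg, and T.~Saranurak.
  Deterministic decremental SSSP and approximate min-cost flow in
  almost-linear time.  In \emph{Proc. FOCS}, 2021.  arXiv:2101.07149.

\bibitem{tww} \'E.~Bonnet, E.~J. Kim, S.~Thomass\'e, and R.~Watrigant.
  Twin-width I: tractable FO model checking.  \emph{J. ACM}, 69(1),
  2022.

\bibitem{ck} P.~B. Callahan and S.~R. Kosaraju.  A decomposition of
  multidimensional point sets with applications to
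  $k$-nearest-neighbors and $n$-body potential fields.  \emph{J. ACM},
  42:67--90, 1995.

\bibitem{cclr} S.-W. Cheng, O.~Cheong, T.~Lee, and Z.~Ren.  Fitting a
  graph to one-dimensional data.  arXiv:1809.02948, 2018.

\bibitem{cs} K.~L. Clarkson and P.~W. Shor.  Applications of random
  sampling in computational geometry, II.  \emph{Discrete Comput.
    Geom.}, 4:387--421, 1989.

\bibitem{dks} S.~I. Daitch, J.~A. Kelner, and D.~A. Spielman.  Fitting
  a graph to vector data.  In \emph{Proc. ICML}, pages 201--208, 2009.

\bibitem{gr} L.~Greengard and V.~Rokhlin.  A fast algorithm for
  particle simulations.  \emph{J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{ls} Y.~T. Lee and A.~Sidford.  Efficient inverse maintenance
  and faster algorithms for linear programming.  In \emph{Proc. FOCS},
  2015.

\bibitem{lrt} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan.  Generalized
  nested dissection.  \emph{SIAM J. Numer. Anal.}, 16:346--358, 1979.

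\bibitem{mat-report} J.~Matou\v{s}ek.  Reporting points in halfspaces.
  \emph{Comput. Geom.}, 2:169--186, 1992.

\bibitem{mat-string} J.~Matou\v{s}ek.  Near-optimal separators in
  string graphs.  \emph{Combin. Probab. Comput.}, 23:135--139, 2014.

\bibitem{nn} Y.~Nesterov and A.~Nemirovskii.  \emph{Interior-Point
  Polynomial Algorithms in Convex Programming}.  SIAM, 1994.

\bibitem{rss} G.~Rote, F.~Santos, and I.~Streinu.  Expansive motions
  and the polytope of pointed pseudo-triangulations.  In
  \emph{Discrete and Computational Geometry: The Goodman--Pollack
    Festschrift}, pages 699--736. Springer, 2003.

\bibitem{ss} D.~A. Spielman and N.~Srivastava.  Graph sparsification
  by effective resistances.  \emph{SIAM J. Comput.}, 40:1913--1926,
  2011.

\bibitem{tz} M.~Thorup and U.~Zwick.  Approximate distance oracles.
  \emph{J. ACM}, 52:1--24, 2005.

\bibitem{tutte} W.~T. Tutte.  Toward a theory of crossing numbers.
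  \emph{J. Combin. Theory}, 8:45--53, 1970.

\bibitem{va} P.~M. Vaidya and D.~S. Atkinson.  A technique for
  bounding the number of iterations in path following algorithms.  In
  \emph{Complexity in Numerical Optimization}, pages 462--489. World
  Scientific, 1993.

\bibitem{wood} D.~R. Wood.  Expansion of gap-planar graphs.
  arXiv:2509.03121, 2025.

\end{thebibliography}

\end{document}
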